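# Budgeted hierarchical optimistic optimization and the optimal tails of regret in continuous action spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distribution of the cumulative regret in bandit problems with continuous action spaces. We start from the LD-HOO algorithm of Quinteiro, Melo and Santos, whose guarantee holds in expectation, and change its exploration bonus. For the resulting algorithm, B-HOO, we bound all quantiles of the regret at once, and we prove matching lower bounds for every policy. Suppose that the near-optimality dimension $d$ is below the dimension of the space. Up to constants, the normalized regret $R_n/n^{(d+1)/(d+2)}$ can then have bounded mean and tail $e^{-\psi(y)}$ if and only if $\int_1^\infty\psi(y)y^{-d-2}\,dy<\infty$. In full dimension the condition becomes $\psi(y)=O(y^{d+1})$. We also determine the price of not knowing $d$ and its constant: the best exponent of $y$ drops from $d+1$ to $1+d/2$.

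## 1 Introduction

Monte Carlo tree search (MCTS) places a bandit algorithm at every node of a search tree and passes the average reward of each node to its parent [8]. The parent needs this average to be reliable, so the analysis of MCTS calls for concentration of the regret. Logarithmic exploration bonuses give only polynomial concentration [2, 5], which is a known obstacle in that analysis [12, 15].

For continuous actions, the standard bandit algorithms include *zooming* [7], *hierarchical optimistic optimization* (HOO) [4] and the *high confidence tree* (HCT) [3]. Quinteiro et al. [14] proposed LD-HOO, which stops the tree of HOO at a depth $\hat H$. If cells shrink at rate $\rho$ and the near-optimality dimension is $d$, their main theorem states that

$$\mathbb E[R_n]\in O\Big(\rho^{\hat H}n+\rho^{-\hat H(d+1)}\log n+\hat H\max\{\rho^{\hat H(1-d)},\hat H\}\Big).\tag{1}$$

A suitable $\hat H$ gives the rate $r_n=n^{(d+1)/(d+2)}$, times $(\log n)^{1/(d+2)}$. Later work on Lipschitz bandits reduced the memory to $O(\log n)$ bits [18] and refined the dependence on the instance [13].

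Less is known about the tails. HCT has a high-probability bound for a confidence level supplied in advance. Poly-HOO [12] has polynomial tails, at the scale of a larger power of $n$. With finitely many actions, Simchi-Levi et al. [16, 17] obtained light tails and described their trade-off with the mean, and Lee and Oh [11] gave bounds that hold at all confidence levels. To our knowledge, the attainable tails have not been determined for continuous actions under the assumptions of HOO.

This paper contributes B-HOO, a budgeted version of LD-HOO. We strengthen (1), under weaker assumptions, to a bound on the whole distribution of the regret (Theorem 1). We show that the resulting trade-off between mean and tail is optimal up to constants (Theorem 2), which yields the criterion in the abstract (Corollary 2). Finally, we give a version that adapts to the dimension and prove that its tail exponent is optimal (Theorems 3 and 4).

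## 2 Background

This section describes the decision problem and fixes notation.

### 2.1 The bandit problem

In round $t$, a policy chooses an action $X_t\in\mathcal X$ and observes a reward $Y_t\in[0,1]$. Given the past and $X_t$, the reward has mean $f(X_t)$. The function $f$ is unknown and attains its maximum $f^*$ at a point $x^*$. The *gap* and the *cumulative (pseudo-)regret* are

$$\Delta(x)=f^*-f(x),\qquad R_n=\sum_{t=1}^n\Delta(X_t).$$

A policy is *anytime* if it does not depend on $n$.

### 2.2 Hierarchical partitions

We are given an infinite binary tree. Each node $c$ has a depth $h(c)$ and a nonempty measurable cell $\mathcal X_c$. The root has cell $\mathcal X$, and the cells of two siblings partition that of their parent.

A *cut* of $c$ is a set obtained from $\{c\}$ by replacing a node with its two children finitely many times. Every cut $\Gamma$ of $c$ satisfies Kraft's equality

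$$\sum_{c'\in\Gamma}2^{-h(c')}=2^{-h(c)}.\tag{2}$$

The number of cuts of $c$ with $k$ nodes is a Catalan number, and is at most $4^{k-1}$.

## 3 Budgeted Hierarchical Optimistic Optimization

Like LD-HOO, our algorithm grows a finite subtree of the partition and follows an optimistic path from the root to a leaf in each round. The difference lies in the bonus. Each node receives a fixed *budget*, which is added to the sum of its rewards. Roughly, a poor cell is abandoned once the regret incurred in it exceeds its budget.

We need only the local smoothness assumption of Grill et al. [6]. Let $c_h^*$ be the node of depth $h$ whose cell contains $x^*$.

**Assumption 1.** There are known constants $\nu>0$ and $\rho\in(0,1)$ such that, with $\varepsilon_h=\nu\rho^h$, we have $\Delta\le\varepsilon_h$ on the cell of $c_h^*$ for all $h\geq0$.

When a node $c$ is created, it receives a budget $\lambda_c$ and a waiting time $m_c$. Let $T_c$ be the number of past rounds whose path passed through $c$, and let $\hat\mu_c$ be their average reward. We set

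$$u_c=\hat\mu_c+\frac{\lambda_c}{T_c}+2\varepsilon_{h(c)},\qquad b_c=\min\Big\{u_c,\max_{c'\text{ child of }c}b_{c'}\Big\},\tag{3}$$

with $u_c=+\infty$ if $T_c=0$, and $b_c=u_c$ at a leaf. The $b$-values are those of HOO [4]. Bonuses proportional to $1/T$ were used in finite problems by Simchi-Levi et al. [16] and by Lee and Oh [10].

**Algorithm 1 (B-HOO).** Start with the tree consisting of the root. In each round:

1. Descend from the root to a leaf $c$, always moving to a child with the largest $b$-value.
2. Play any action in $\mathcal X_c$ and observe the reward.
3. Update the counts and averages along the path.
4. If $T_c=m_c$, expand $c$ by adding its two children.
5. Recompute (3) along the path, from $c$ up to the root.

In this section the budgets are *fixed*. There is a depth limit $\hat H$, and $\lambda_c=\lambda_{h(c)}$ for a given sequence $\lambda_0,\dots,\lambda_{\hat H}$. As in LD-HOO, $m_c=1$ if $h(c)<\hat H$, and $m_c=\infty$ otherwise. We call the sequence *admissible* if

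$$L_h:=\varepsilon_h\lambda_h\ge1\qquad\text{and}\qquad\lambda_{h+1}\ge\lambda_h/2.$$

### 3.1 Regret analysis for B-HOO

**Definition 1 (Near-optimality class).** Let $\mathcal I_h$ be the set of nodes $c$ of depth $h$ with $\inf_{\mathcal X_c}\Delta\le2\varepsilon_h$. For $C\ge1$, the class $\mathcal F(C,d)$ consists of the problems that satisfy Assumption 1 and $|\mathcal I_h|\le C\rho^{-dh}$ for all $h$.

The hypotheses of [14] imply Assumption 1 with $\nu=\nu_1$. They also imply membership in some $\mathcal F(C,d)$ whenever their packing bound holds with exponent $d$; this is the first step of their proof. Define the *full dimension* $\bar d$ by $\rho^{-\bar d}=2$. Since $|\mathcal I_h|\le2^h$, we always take $0\le d\le\bar d$.

Call a node $c$ *good* if $\inf_{\mathcal X_c}\Delta\le10\varepsilon_{h(c)}$, and *bad* otherwise. Fix an integer $k$ with $5\rho^k\le1$ and put $\kappa=2^k$. A good node of depth $h\ge k$ has an ancestor in $\mathcal I_{h-k}$. Hence, on $\mathcal F(C,d)$,

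$$\#\{\text{good nodes of depth }h\}\le\kappa C\rho^{-dh}\quad\text{for all }h.\tag{4}$$

Let $\Gamma_g$ be the cut obtained by starting at the root and splitting good nodes of depth less than $g$ for as long as possible. Each of its nodes is bad or has depth $g$, and $c_g^*\in\Gamma_g$.

We can now state our main result.

**Theorem 1.** *Suppose that Assumption 1 holds and that B-HOO uses admissible fixed budgets. For every $0\le g\le\hat H$, with probability at least $1-2\sum_{h=0}^ge^{-L_h}$,*

$$R_n\le5n\varepsilon_g+(3+2\nu)W_g\quad\text{for all }n,\qquad\text{where }W_g=\sum_{c\in\Gamma_g}\lambda_{h(c)}.$$

*On $\mathcal F(C,d)$, we have $W_g\le2\kappa C\sum_{h=0}^g\lambda_h\rho^{-dh}$.*

The depth $g$ is not an input of the algorithm, so one run satisfies all these bounds. We outline the argument here. Complete proofs of all results are in the appendix.

*Proof sketch.* First, we show that the $b$-value of the root stays at or above $f^*-2\varepsilon_g$. A low index at a single deep node is too likely to be excluded. However, the root is affected only if an ancestor of $c_g^*$, or an entire cut of $c_g^*$, has low indices. The failure probabilities multiply along a cut, and by (2) its budgets add up to at least $\lambda_g$. Second, we split the regret along $\Gamma_g$. Third, we charge each node its budget and a noise term. Fourth, we sum the noise terms as if they were independent exponential variables. ∎

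The following quantity measures how much regret a prescribed tail requires.

**Definition 2 (Cost of a tail).** For a nonnegative nondecreasing function $\Psi$ on $[a,b]$, let

$$\operatorname{cost}_d(\Psi;a,b)=\begin{cases}\displaystyle\int_a^b\Psi(s)\,s^{-d-2}\,ds&\text{if }d<\bar d,\\[2mm]\displaystyle\sup_{a\le s\le b}\Psi(s)\,s^{-d-1}&\text{if }d=\bar d.\end{cases}$$

From now on, $K$ denotes constants that may change from line to line. They never depend on $n$ or on the level at which a tail is evaluated.

**Corollary 1.** *Let $0<\eta\le\rho$, let $\Psi:[\eta,1]\to[1,\infty)$ be nondecreasing, and put $W=\operatorname{cost}_d(\Psi;\eta,1)$. There are a depth limit and admissible budgets such that, on $\mathcal F(C,d)$, for all $n$ and all $s\in[\eta,1]$,*

$$\mathbb E[R_n]\le K(n\eta+W),\qquad\mathbb P\big[R_n\ge K(ns+W)\big]\le Ke^{-\Psi(s)}.$$

*Here $K$ depends only on $\nu,\rho,C,d$.*

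The simplest choice, $\Psi\equiv1$ and $\eta=\rho^{\hat H+1}$, already gives $\mathbb E[R_n]\in O(\rho^{\hat H}n+\rho^{-\hat H(d+1)})$, and hence (1). In general, expected regret $O(n\eta)$ is compatible with every tail of cost $O(n\eta)$.

We next show that this condition is necessary, even for Lipschitz payoffs. The following assumption is used only for lower bounds.

**Assumption 2.** The space has a metric $\ell$, and there is $\nu_2>0$ such that every cell $\mathcal X_c$ of depth $h$ has diameter at most $\varepsilon_h$ and contains an open ball $\mathcal B(x_c,\nu_2\rho^h)$. For each $A>0$, the number of cells of depth $h$ meeting a ball of radius $A\rho^h$ is bounded, uniformly in $h$ and in the ball.

For example, take $[0,1]^P$ with the maximum norm and halve the coordinates in turn. Assumption 2 then holds with $\nu=2$, $\nu_2=1/4$ and $\rho=2^{-1/P}$, and we have $\bar d=P$.

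Let $\mathcal L(C,d)\subset\mathcal F(C,d)$ consist of the problems with Bernoulli rewards and 1-Lipschitz $f$. Let $C_0$ be the constant of Lemma 5, which depends only on $d$ and the partitioned space. The *worst-case tail exponent* of a policy is the nondecreasing function

$$\Psi_n(s)=\max\Big\{0,\ -\log\Big(4\sup_{\mathcal L(C_0,d)}\mathbb P[R_n\ge ns]\Big)\Big\}.$$

**Theorem 2.** *Under Assumption 2, there is $K$, depending only on $d$ and the partitioned space, with the following property. Let $0<\eta<K^{-2}$. Every policy with $\mathbb E[R_n]\le n\eta$ on $\mathcal L(C_0,d)$ satisfies*

$$\operatorname{cost}_d(\Psi_n;K\eta,1/K)\le Kn\eta.$$

At the rate $r_n=n^{(d+1)/(d+2)}$, the two bounds give an exact criterion.

**Corollary 2.** *Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing. Consider the requirement that, for some $K$, all $n\ge1$ and all $y\ge1$,*

$$\mathbb E[R_n]\le Kr_n\qquad\text{and}\qquad\mathbb P[R_n\ge Kyr_n]\le Ke^{-\psi(y)}.\tag{5}$$

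*(a) If $\operatorname{cost}_d(\psi;1,\infty)<\infty$, an anytime policy satisfies (5) uniformly on $\mathcal F(C,d)$.*

*(b) Otherwise, under Assumption 2, no policy satisfies (5) uniformly on $\mathcal L(C_0,d)$, even if it is given $n$.*

For all Lipschitz functions on $[0,1]^P$, the optimal tail is therefore $\exp(-y^{P+1})$. For $d<P$, a tail decaying as $\exp(-y^{d+1}/\log^\gamma y)$ is attainable if and only if $\gamma>1$. In particular, when $d=0$, no policy gives $R_n/\sqrt n$ a uniformly exponential tail.

The two cases differ for a geometric reason. When $d<\bar d$, one function can have on the order of $\rho^{-dh}$ cells with gap of order $\rho^h$ at all scales together, and each scale needs its own share of the regret. When $d=\bar d$, there is no room for all these cells.

### 3.2 Time and space complexity of B-HOO

The index (3) does not depend on the current time. As in truncated HOO [4], only the selected path needs updating. A run takes $O(n(\hat H+1))$ operations and stores at most $\min\{2n+1,2^{\hat H+1}\}$ nodes. In Corollary 2 we have $\hat H\in O(\log n)$, so the running time is $O(n\log n)$. LD-HOO recomputes its whole tree in each round.

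### 3.3 Comparison with other algorithms

Changing the bonus is necessary. Take the function $f_0$ and the ball of Lemma 4 below. Under Assumption 2, the ball is covered by finitely many cells of a fixed depth $h$ whose gaps exceed $2\varepsilon_h$. By [14, Lemma 5], LD-HOO plays each such cell $O(\log n+\hat H)$ times in expectation. If $\hat H\in\Theta(\log n)$, Lemma 4 then gives a fixed Lipschitz problem on which LD-HOO has linear regret with probability at least $n^{-K}$, for all large $n$. For B-HOO with $d=\bar d$ and $\psi(y)=y^{d+1}$, the probability of linear regret is $\exp(-\Omega(r_n))$.

Table 1 compares quantile bounds.

**Table 1.** Order of the bound on $R_n/r_n$ that holds with probability $1-\delta$, for small $\delta$.

| Algorithm | Bound | Needs $\delta$ | Needs $d$ |
|---|---|---|---|
| HCT [3] | $(\log(n/\delta))^{1/(d+2)}$ | yes | no |
| B-HOO, $d=\bar d$ | $(\log(1/\delta))^{1/(d+1)}$ | no | yes |
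| B-HOO, $d<\bar d$, any $\gamma>1$ | $\big(\log(1/\delta)\,(\log\log(1/\delta))^\gamma\big)^{1/(d+1)}$ | no | yes |
| B-HOO of Section 4, $d>0$ | $(\log(1/\delta))^{2/(d+2)}$ | no | no |

The tail in Corollary 2(a) also holds for $|nf^*-\sum_{t\le n}Y_t|$, which is the quantity relevant to MCTS. Indeed, for $y\le n^{1/(d+2)}$, Azuma's inequality gives

$$\mathbb P\Big[\Big|\sum_{t\le n}(Y_t-f(X_t))\Big|>yr_n\Big]\le2e^{-2y^2n^{d/(d+2)}}\le2e^{-2y^{d+2}}.$$

The event is impossible for larger $y$, and every $\psi$ of finite cost is $O(y^{d+1})$. Poly-HOO [12] has heavier tail bounds, but it allows drifting means, which we do not treat.

## 4 Adapting to an Unknown Dimension using B-HOO

We now remove the knowledge of $d$, and obtain the rate $C^{1/(d+2)}r_n$ without knowing $C$ either. Fix a horizon $n$ and a parameter $\alpha\in(0,1)$. There is no depth limit. The $j$-th node created at depth $h$ receives

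$$\lambda_c=\frac1{\varepsilon_h}\max\Big\{1,\Big(\frac{n\varepsilon_h^2}{j}\Big)^{\alpha}\Big\},\qquad m_c=1+\Big\lceil\frac{\lambda_c}{\varepsilon_h}\Big\rceil.\tag{6}$$

Delaying the expansion of a node is an idea of HCT [3]. An expansion at depth $h$ takes at least $\varepsilon_h^{-2}$ rounds, so each round still needs only $O(\log n)$ operations.

**Theorem 3.** *Let $d\in[0,\bar d]$ satisfy $(d+1)/(d+2)>\alpha$. On $\mathcal F(C,d)$, B-HOO with (6) satisfies, for all $y\ge1$,*

$$\mathbb P\big[R_n\ge KyC^{1/(d+2)}r_n\big]\le K\exp\big(-y^{\alpha(d+2)}\big),$$

*where $K$ depends only on $\nu,\rho,d,\alpha$. In particular, $\mathbb E[R_n]\le KC^{1/(d+2)}r_n$.*

With $\alpha=1/2$, one policy attains the tail $\exp(-y^{1+d/2})$ for every $d>0$. The loss relative to the exponent $d+1$ cannot be avoided.

**Theorem 4.** *Suppose that Assumption 2 holds. Let $0\le d'\le d\le\bar d$ and $\alpha'=(d'+1)/(d'+2)$. Suppose that a policy satisfies $\mathbb E[R_n]\le K_0C^{1/(d'+2)}n^{\alpha'}$ on $\mathcal L(C,d')$ for every $C\ge1$. Then there is $K$, depending only on $K_0,d,d'$ and the partitioned space, such that*

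$$\sup_{\mathcal L(C_0,d)}\mathbb P[R_n\ge yr_n]\ge\tfrac14\exp\big(-Ky^{\alpha'(d+2)}\big)\qquad\text{for }K\le y\le n^{1/(d+2)}/K.$$

Let $\alpha\ge1/2$. A policy with the expected regret guarantees of Theorem 3 meets this hypothesis with $\alpha'$ arbitrarily close to $\alpha$. Hence no such policy has a tail exponent larger than $\alpha(d+2)$.

## 5 Conclusion

We replaced the logarithmic bonus of LD-HOO by budgets and extended its regret bound from the mean to the whole distribution. Together with our lower bounds, this determines up to constants which tails are compatible with a given expected regret. We also showed that adapting to the near-optimality class preserves the rate of the mean but lowers the exponent of the tail.

A question for future work is whether these tails persist when the rewards are generated by other copies of B-HOO, as happens inside a search tree.

## A Proofs

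### A.1 Auxiliary results

A *stream* is a random set of rounds such that the membership of round $t$ is determined before $Y_t$ is observed. For a stream $i$, let $T_i(t)$ count its rounds up to $t$, and let $M_i(t)$ be the sum of $Y_\tau-f(X_\tau)$ over those rounds. Given a deterministic sign and scale $\sigma_i>0$, define

$$Z_i=\sup_{t\ge0}\,8\sigma_i\big(\pm M_i(t)-\sigma_iT_i(t)\big)\ge0.$$

**Lemma 1.** *Consider finitely many pairwise disjoint streams.*

*(a) For all $z_i\ge0$, $\ \mathbb P[Z_i\ge z_i\text{ for all }i]\le\exp(-\sum_iz_i)$.*

*(b) If $0<\sigma\le\min_i\sigma_i$ and $L>0$, then with probability at least $1-e^{-L}$,*

$$\sum_i\frac{Z_i}{\sigma_i}\le\sum_i\frac2{\sigma_i}+\frac{2L}\sigma.$$

*Proof.* By Hoeffding's lemma, each process $\exp(8\sigma_i(\pm M_i(t)-\sigma_iT_i(t)))$ is a supermartingale starting at 1. Stop it when it first exceeds $e^{z_i}$. At most one process changes in a round, and which one is known before the reward. The product of the stopped processes is therefore a nonnegative supermartingale. If $Z_i>z_i$ for all $i$, the product eventually exceeds $\exp(\sum_iz_i)$. Ville's maximal inequality gives (a) for strict inequalities, and a limit gives the stated form.

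For (b), put $\theta_i=\sigma/(2\sigma_i)\le1/2$ and write

$$e^{\theta_iZ_i}=1+\int_0^\infty\theta_ie^{\theta_iz}\,\mathbb I[Z_i\ge z]\,dz.$$

Expanding the product over $i$ and applying (a) to each subfamily gives

$$\mathbb E\big[e^{\sum_i\theta_iZ_i}\big]\le\prod_i(1-\theta_i)^{-1}\le e^{2\sum_i\theta_i}.$$

Markov's inequality completes the proof. ∎

The rounds whose path passes through a node $c$ form a stream. Let $M_c$ be its noise sum and $G_c$ the sum of its gaps. Whenever $T_c\ge1$,

$$T_c(u_c-f^*)=M_c-G_c+\lambda_c+2\varepsilon_{h(c)}T_c.\tag{7}$$

The next lemma compares the indices with a level slightly below $f^*$, as in the analysis of MOSS [1]. It applies to both versions of B-HOO.

**Lemma 2.** *Fix $g$ and deterministic numbers $\lambda_h$, one for each depth the algorithm is allowed to reach. Suppose that $L_h=\varepsilon_h\lambda_h\ge1$ for all $h$, and that $\lambda_h\ge2^{g-h}\lambda_g$ for $h\ge g$. With probability at least $1-\sum_{h\le g}e^{-L_h}$, the following holds at all times: if every node of the current tree has $\lambda_c\ge\lambda_{h(c)}$, then*

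$$b_{\rm root}\ge f^*-2\varepsilon_g.\tag{8}$$

*Proof.* Consider a time at which the condition on the budgets holds and (8) fails. Call a node *low* if $u_c<f^*-2\varepsilon_g$. If $b_c<f^*-2\varepsilon_g$, then either $c$ is low, or it has two children whose $b$-values satisfy the same inequality. Hence some cut of the root consists of low nodes. This cut contains either some $c_h^*$ with $h<g$, or a cut of $c_g^*$.

Suppose that $c=c_h^*$ is low. Since $G_c\le\varepsilon_hT_c$, identity (7) gives $-M_c-\varepsilon_hT_c>\lambda_h$. By Lemma 1(a), the probability that this inequality ever holds is at most $e^{-8L_h}$.

Now fix a cut $\Gamma$ of $c_g^*$. Every $c\in\Gamma$ has $G_c\le\varepsilon_gT_c$. If $c$ is low, (7) therefore gives $-M_c-\varepsilon_gT_c>\lambda_{h(c)}$. The streams of $\Gamma$ are disjoint, so the probability that this ever holds for all its nodes is at most

$$\exp\Big(-8\varepsilon_g\sum_{c\in\Gamma}\lambda_{h(c)}\Big).$$

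By (2), $\varepsilon_g\sum_\Gamma\lambda_{h(c)}\ge L_g$. The same quantity is at least $|\Gamma|$, because $\varepsilon_g\lambda_h\ge L_h\ge1$ for $h\ge g$. The sum of these probabilities over all cuts is thus at most

$$e^{-4L_g}\sum_{k\ge1}4^{k-1}e^{-4k}\le e^{-L_g}.$$

A union bound over the two cases proves the lemma. ∎

**Lemma 3.** *Suppose that (8) holds at the start of a round whose path passes through a node $c$ of depth $h\le g$. At the start of that round,*

$$G_c\le\lambda_c+5\varepsilon_hT_c+(M_c-\varepsilon_hT_c).$$

*Proof.* The claim is trivial if $T_c=0$. Otherwise, note that the $b$-values do not decrease along the selected path. Hence $u_c\ge b_c\ge b_{\rm root}\ge f^*-2\varepsilon_h$, and the claim follows from (7). ∎

The remaining two lemmas use Assumption 2 and Bernoulli rewards. The first combines the usual Lipschitz perturbation [7] with the change of measure used for tail lower bounds in finite bandits [9, Chapter 17; 17].

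**Lemma 4.** *Let $f_0:\mathcal X\to[1/4,1/2]$ be $\frac18$-Lipschitz with maximum $1/2$, and let $x$ have gap $\delta\in(0,1/8]$. Put*

$$B=\mathcal B(x,4\delta),\qquad f_x=\max\{f_0,\ \tfrac12+2\delta-\ell(\cdot,x)\}.$$

*Let $w$ be the expected regret that a policy incurs inside $B$ during $n$ rounds under $f_0$. If $w\le n\delta/8$, then under $f_x$,*

$$\mathbb P_x[R_n\ge n\delta]\ge\tfrac14e^{-192\delta w}.$$

*Proof.* We have $f_0\ge\frac12-\delta-\frac18\ell(\cdot,x)$. It follows that $f_x=f_0$ outside $B$, and that $0\le f_x-f_0\le3\delta$ inside $B$. Also, the gap of $f_0$ is at least $\delta/2$ on $B$.

Let $T$ count the plays in $B$, and let $E=\{T\le n/2\}$. Then $\mathbb E_0[T]\le2w/\delta\le n/4$, so $\mathbb P_0[E]\ge1/2$. Under $f_x$, actions outside $B$ have gap at least $2\delta$, so $E$ implies $R_n\ge n\delta$.

All means lie in $[1/4,3/4]$, where the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$. By the chain rule,

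$$\mathrm{KL}(\mathbb P_0,\mathbb P_x)\le48\delta^2\,\mathbb E_0[T]\le96\delta w.$$

By data processing, the left side is at least $\frac12\log(1/\mathbb P_x[E])-\log2$. Rearranging gives the claim. ∎

**Lemma 5.** *Fix $d\in[0,\bar d]$. There are positive constants $C_0,K,s_0$ and an integer $m$ with the following property. Put $s_h=s_0\rho^h$. For every $H\ge1$, there are a problem $f_0$ and a set $\mathcal D\subset\{1,\dots,H\}$ containing $H$ such that:*

*(a) $f_0\in\mathcal L(C_0\rho^{-(d-d')H},d')$ for all $0\le d'\le d$;*

*(b) if $d<\bar d$, any $m$ consecutive integers in $\{1,\dots,H\}$ include an element of $\mathcal D$;*

*(c) every policy with $\mathbb E_0[R_n]\le ns_H/8$ satisfies $\sum_{h\in\mathcal D}\Psi_n(s_h)s_h^{-d-1}\le K\,\mathbb E_0[R_n]$.*

*Proof.* Let $\beta=d/\bar d$, so that $2^\beta=\rho^{-d}$. Let $\mathcal D$ consist of $H$ and all $1\le h<H$ with $\lfloor\beta h\rfloor=\lfloor\beta(h-1)\rfloor$. Among $m$ consecutive depths, at most $\beta m+1$ lie outside $\mathcal D$. When $\beta<1$, this gives (b) for any $m>1/(1-\beta)$.

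We select nodes recursively, starting with the root. At each depth $1\le h\le H$, we select both children of every selected node of depth $h-1$ if $h\notin\mathcal D$, and only the left child if $h\in\mathcal D$. Call the omitted right children *holes*. Their cells are pairwise disjoint. The number of holes at depth $h\in\mathcal D$ is

$$2^{\lfloor\beta(h-1)\rfloor}\ge\rho^{-dh}/4.$$

Let $\mathcal Z$ be the set of centers $x_c$ of the selected nodes of depth $H$. Define

$$a=\min\Big\{\frac18,\frac1{8\nu},\frac{\nu_2\rho}{4\nu}\Big\},\qquad s_0=a\nu_2,\qquad f_0=\tfrac12-a\,\ell(\cdot,\mathcal Z).$$

The cell of a hole $c$ of depth $h$ misses $\mathcal Z$, while the cell of its parent meets $\mathcal Z$. The gap $\delta_c$ of $x_c$ therefore satisfies

$$s_h\le\delta_c\le a\varepsilon_{h-1}\le1/8,\qquad\mathcal B(x_c,4\delta_c)\subset\mathcal X_c.$$

We now check class membership. The set $\mathcal Z$ meets at most $\rho^{-d\min\{h,H\}}$ cells of depth $h$, each of diameter at most $\varepsilon_h$. A point with $f_0$-gap at most $3\varepsilon_h$ lies within $3\varepsilon_h/a$ of $\mathcal Z$. By Assumption 2, such points meet at most $K\rho^{-d\min\{h,H\}}$ cells of depth $h$. Since $\rho^{-d\min\{h,H\}}\le\rho^{-(d-d')H}\rho^{-d'h}$, this proves (a).

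A point with $f_{x_c}$-gap at most $3\varepsilon_h$ either has $f_0$-gap at most $3\varepsilon_h$ or lies within $3\varepsilon_h$ of $x_c$. This adds only a bounded number of cells. As $f_{x_c}$ is 1-Lipschitz, it belongs to $\mathcal L(C_0,d)$ for a suitable $C_0$.

Finally, let $w_c$ be the expected regret inside $\mathcal B(x_c,4\delta_c)$ under $f_0$. The hypothesis of (c) gives $w_c\le n\delta_c/8$. Lemma 4 then gives

$$\Psi_n(s_h)\le192\,\delta_cw_c\le Ks_hw_c.$$

The balls are disjoint, so $\sum_cw_c\le\mathbb E_0[R_n]$. Dividing by $s_h$ and summing over all holes proves (c). ∎

### A.2 Proof of Theorem 1

*First step.* Admissible budgets satisfy the hypotheses of Lemma 2. Thus (8) holds at all times, except on an event of probability at most $\sum_{h\le g}e^{-L_h}$. We work outside this event.

*Second step.* A path that avoids $\Gamma_g$ ends at one of the $|\Gamma_g|-1$ nodes above the cut. Each such node is expanded after one play, and every gap is at most 1. Hence

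$$R_n\le|\Gamma_g|+\sum_{c\in\Gamma_g}G_c(n).$$

*Third step.* For $c\in\Gamma_g$ of depth $h$, define $Z_c$ with positive sign and scale $\varepsilon_h$. Apply Lemma 3 at the last visit to $c$ up to round $n$, if there is one, and add 1 for that visit. If $h=g$, we get

$$G_c(n)\le\lambda_g+5\varepsilon_gT_c(n)+\frac{Z_c}{8\varepsilon_g}+1.$$

If $h<g$, then $c$ is bad, so $5\varepsilon_hT_c\le G_c/2$ at all times. In this case we get

$$G_c(n)\le2\lambda_h+\frac{Z_c}{4\varepsilon_h}+1.$$

*Fourth step.* By Lemma 1(b), except with probability $e^{-L_g}$,

$$\sum_{c\in\Gamma_g}\frac{Z_c}{\varepsilon_{h(c)}}\le\sum_{c\in\Gamma_g}\frac2{\varepsilon_{h(c)}}+2\lambda_g\le4W_g.$$

The last inequality uses $\lambda_h\ge1/\varepsilon_h$ and $c_g^*\in\Gamma_g$. We also have $|\Gamma_g|\le\nu W_g$. Combining the steps gives

$$R_n\le5n\varepsilon_g+3W_g+2|\Gamma_g|\le5n\varepsilon_g+(3+2\nu)W_g.$$

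Neither exceptional event depends on $n$. The bound on $W_g$ follows from (4), because every node of $\Gamma_g$ other than the root has a good parent. ∎

### A.3 Proof of Corollary 1

Let $\hat H$ be the largest integer with $\rho^{\hat H+1}\ge\eta$. For $0\le h\le\hat H$, set

$$A_h=\Psi(\rho^{h+1})+2(\hat H-h)\log(1/\rho),\qquad\lambda_h=\max_{k\le h}2^{k-h}A_k/\varepsilon_k.$$

These budgets are admissible and satisfy $L_h\ge A_h$.

We first show that $W_g\le KW$ for every $g$. Since $\Psi\ge1$,

$$\sum_{k\le\hat H}(\hat H-k)\rho^{-(d+1)k}\le K\rho^{-(d+1)\hat H}\le KW.\tag{9}$$

If $d<\bar d$, then $\rho^{-d}/2<1$. Bounding the maximum in $\lambda_h$ by a sum gives

$$W_g\le K\sum_h\lambda_h\rho^{-dh}\le K\sum_kA_k\rho^{-(d+1)k}\le KW.$$

The last step uses (9) and the bound $\Psi(\rho^{k+1})\rho^{-(d+1)k}\le K\int_{\rho^{k+1}}^{\rho^k}\Psi(s)s^{-d-2}ds$.

If $d=\bar d$, then (9) and the definition of the cost give

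$$2^h\lambda_h=\nu^{-1}\max_{k\le h}A_k\rho^{-(d+1)k}\le KW.$$

Kraft's equality (2) again yields $W_g\le KW$.

Since $\Psi$ is nondecreasing, Theorem 1 now gives

$$\mathbb P[R_n>5n\varepsilon_g+KW]\le K\rho^{2(\hat H-g)}e^{-\Psi(\rho^{g+1})}.\tag{10}$$

For $s\in[\eta,\rho]$, take the largest $g$ with $\rho^{g+1}\ge s$. Then $g\le\hat H$ and $\varepsilon_g\le\nu s/\rho^2$, which proves the tail bound. For $s>\rho$ the bound is trivial, because $R_n\le n$.

Finally, $R_n\le n\varepsilon_0$ by Assumption 1, so (10) gives

$$\mathbb E[R_n]\le KW+5n\varepsilon_{\hat H}+K\sum_{g=1}^{\hat H}n\varepsilon_{g-1}\rho^{2(\hat H-g)}\le K(W+n\eta).\qquad∎$$

### A.4 Proof of Theorem 2

By Lemma 5(a) with $d'=d$, the problem $f_0$ satisfies $\mathbb E_0[R_n]\le n\eta$ for every $H$.

Suppose that $d=\bar d$. For $s\in[8\eta,s_1]$, take the largest $H$ with $s_H\ge s$. Keeping only the term $h=H$ in Lemma 5(c), we obtain

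$$\Psi_n(s)\le\Psi_n(s_H)\le Kn\eta\,(s/\rho)^{d+1},$$

which is the claim.

Suppose that $d<\bar d$. By taking the constant in the theorem large enough, we may assume $8\eta/\rho<s_m$. Take the largest $H$ with $s_H\ge8\eta$. Then $s_H<8\eta/\rho$ and $H>m$. By Lemma 5(b), the intervals $[\rho^ms_h,s_h]$ with $h\in\mathcal D$ cover $[s_H,s_m]$. Monotonicity and Lemma 5(c) give

$$\int_{8\eta/\rho}^{s_m}\Psi_n(s)s^{-d-2}\,ds\le K\sum_{h\in\mathcal D}\Psi_n(s_h)s_h^{-d-1}\le Kn\eta.\qquad∎$$

### A.5 Proof of Corollary 2

*(a)* Suppose first that $n$ is known. Apply Corollary 1 with $\eta=\rho n^{-1/(d+2)}$ and $\Psi(s)=\psi(s/\eta)$. Then

$$W\le\eta^{-d-1}\operatorname{cost}_d(\psi;1,\infty)\le Kr_n.$$

This gives (5) for $y\le1/\eta$. Larger values of $y$ are covered by $R_n\le n$.

For an anytime policy, use this construction with $\psi(y)+2\log y$, which also has finite cost, and restart it on epochs of lengths $1,2,4,\dots$. Let round $n$ belong to the epoch of length $2^J$, so that $2^J\le n$. For $j\le J$, epoch $j$ has regret at most $Ky2^{(J-j)/4}r_{2^j}$, except with probability $Ke^{-\psi(y)}2^{-(J-j)/2}$. Since $r_{2^j}\le2^{-(J-j)/2}r_n$, summing over $j$ gives the tail bound. The expectations sum to $O(r_n)$ as well.

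*(b)* Suppose that (5) holds with constant $K_0$, and put $\eta=K_0n^{-1/(d+2)}$. For $y\ge1$,

$$\Psi_n(y\eta)\ge\tilde\psi(y):=\max\{0,\psi(y)-\log(4K_0)\}.$$

For large $n$, Theorem 2 and a change of variable give

$$\operatorname{cost}_d\big(\tilde\psi;K,1/(K\eta)\big)\le Kn\eta^{d+2}=KK_0^{d+2}.$$

Letting $n\to\infty$ shows that $\tilde\psi$ has finite cost on $[K,\infty)$. Bounded functions have finite cost on $[1,\infty)$, so $\psi$ has finite cost on $[1,\infty)$. ∎

### A.6 Proof of Theorem 3

*First step.* Fix a depth $g$. Define the deterministic quantities

$$N_h=\begin{cases}4\lceil\kappa C\rho^{-dh}\rceil,&h\le g,\\2^{h-g}N_g,&h>g,\end{cases}\qquad L_h=\max\{1,(n\varepsilon_h^2/N_h)^\alpha\},\qquad\lambda_h=L_h/\varepsilon_h.$$

The inequality $\alpha\le(\bar d+1)/(\bar d+2)$ is equivalent to $\rho^{2\alpha-1}2^{-\alpha}\ge1/2$. Hence $\lambda_{h+1}\ge\lambda_h/2$ for $h\ge g$, and Lemma 2 applies to this sequence.

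For $h<g$ and $j\le N_h$, let stream $(h,j)$ consist of the rounds in which the $j$-th node created at depth $h$ is the selected leaf. For $j\le N_g$, let stream $(g,j)$ consist of all rounds passing through the $j$-th node created at depth $g$. A stream is empty if its node is never created. These streams are pairwise disjoint. Define $Z_{h,j}$ with positive sign and scale $\varepsilon_h$.

We work on the intersection of three events:

- the event of Lemma 2;
- for each $h<g$, fewer than $N_h/4$ indices $j$ have $Z_{h,j}\ge32L_h$;
- $\sum_{h\le g}\sum_{j\le N_h}Z_{h,j}/\varepsilon_h\le2\sum_{h\le g}N_h/\varepsilon_h+2\lambda_g$.

By Lemma 1(a) and a union bound over subsets, the second fails at depth $h$ with probability at most $2^{N_h}e^{-8L_hN_h}\le e^{-L_h}$. By Lemma 1(b), the third fails with probability at most $e^{-L_g}$. The total failure probability is at most $2\sum_{h\le g}e^{-L_h}$.

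*Second step.* We show by induction on time that the tree has at most $N_h$ nodes at each depth $h$. This holds initially. Suppose that it holds at the start of rounds $1,\dots,t$. By (6), all existing nodes then have $\lambda_c\ge\lambda_{h(c)}$, so (8) holds at the start of these rounds.

Let $c$ be a bad node of depth $h<g$ and rank $j$ that is expanded in one of these rounds. At the start of that round, $\varepsilon_hT_c\ge\lambda_c$ and $G_c\ge10\varepsilon_hT_c$. Lemma 3 gives $M_c-\varepsilon_hT_c\ge4\lambda_c$, and so $Z_{h,j}\ge32L_h$.

Thus fewer than $N_h/4$ bad nodes of depth $h$ have been expanded. By (4), there are at most $N_h/4$ good nodes at that depth. After round $t$, depth $h+1$ therefore has at most $N_h\le N_{h+1}$ nodes. The bound for depths beyond $g$ follows because the tree is binary. This completes the induction, and shows that (8) always holds.

*Third step.* Every round now belongs to one of our streams. Apply Lemma 3 at the last round of a stream $(h,j)$, and let $c$ be its node.

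If $h<g$, then $T_c\le\lambda_c/\varepsilon_h+1$ at the start of that round. Since $\lambda_c\ge1/\nu$, the regret of the stream is at most $K\lambda_c+Z_{h,j}/(8\varepsilon_h)$. If $h=g$, the same bound holds with the additional term $5\varepsilon_gT_c(n)$.

Moreover, $\lambda_c\le(N_h/j)^\alpha\lambda_h$ and $\sum_{j\le N_h}(N_h/j)^\alpha\le N_h/(1-\alpha)$. Summing over the streams and using the third event gives

$$R_n\le5n\varepsilon_g+K\sum_{h\le g}N_h\lambda_h.\tag{11}$$

*Fourth step.* Put $\eta=(C/n)^{1/(d+2)}$, $y_h=\varepsilon_h/\eta$ and $q=\alpha(d+2)<d+1$. For $h\le g$, the ratio $n\varepsilon_h^2/N_h$ lies between two positive constant multiples of $y_h^{d+2}$. The constants do not depend on $C$ or $g$. Choose $K_1\ge1$ so that $L_h\ge(y_h/K_1)^q$ for $h\le g$.

Let $y\ge1$. If $y_0<K_1y$, then $R_n\le n\varepsilon_0<K_1yn\eta$ and there is nothing to prove. Otherwise, take the largest $g$ with $y_g\ge K_1y$. Then $n\varepsilon_g\le K_1yn\eta/\rho$. Since $y_h\ge\rho^{h-g}\ge1$ for $h\le g$,

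$$\sum_{h\le g}N_h\lambda_h\le Kn\eta\sum_{h\le g}y_h^{\,q-d-1}\le Kn\eta.$$

By (11), $R_n\le Kyn\eta$, except with probability at most

$$2\sum_{k\ge0}\exp\big(-(y\rho^{-k})^q\big)\le Ke^{-y^q}.$$

As $n\eta=C^{1/(d+2)}r_n$, this is the tail bound. Integrating it bounds the expectation. ∎

### A.7 Proof of Theorem 4

Put $s=yn^{-1/(d+2)}$. By taking the constant in the theorem large enough, we may assume $s\le s_1$. Let $H$ be the largest integer with $s_H\ge s$, and take $f_0$ from Lemma 5. By part (a) of that lemma and the hypothesis on the policy,

$$\mathbb E_0[R_n]\le Ks^{-(d-d')/(d'+2)}n^{\alpha'}=Kns\,y^{-(1-\alpha')(d+2)}.$$

This is at most $ns_H/8$ once $y$ exceeds a constant. Part (c), restricted to $h=H$, then gives

$$\Psi_n(s)\le\Psi_n(s_H)\le Ks^{d+1}\,\mathbb E_0[R_n]\le Ky^{\alpha'(d+2)},$$

where we used $ns^{d+2}=y^{d+2}$. Since $ns=yr_n$, the theorem follows from the definition of $\Psi_n$. ∎
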